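# Exact Stability Thresholds for Asynchronous Multi-Agent TD Learning with Stale Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous multi-agent temporal difference (TD) learning, a stale parameter enters each update twice: in the prediction and in the bootstrap target. In tabular problems, stale targets are known to be harmless. We ask whether the same holds for on-policy TD with linear function approximation, and we find the exact threshold. Let $\gamma$ be the discount factor. Let $\ell$ be the greatest length of a gradient-flow path for least squares on the features, started at unit distance from the minimizer. If $\gamma\ell<1$, we prove a finite-time bound under Markovian sampling with an $N$-fold speedup, in which neither the step size nor the noise ball depends on the delays. If $\gamma\ell>1$, some problem with the same feature eigenvalues, up to scale and multiplicity, diverges under bounded delays for all small step sizes. With $m$ features, the critical discount factor is exactly $1/\sqrt m$ whenever a Hadamard matrix of order $m$ exists. In particular, stale targets alone can destabilize on-policy TD at every discount factor, even on reversible chains.

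## I. Introduction

Running $N$ agents in parallel can divide the time needed to evaluate a policy by $N$, even when each agent's data are Markovian [1]. Dal Fabbro, Adibi, Mitra and Pappas [2] showed that this gain survives arbitrary time-varying delays bounded by $\tau_{\max}$. Their algorithm, `AsyncMATD`, needs a step size $O(1/(\tau+\tau_{\max}))$, where $\tau$ is the mixing time. Its error after $T$ iterations is $\tilde O((\tau+\tau_{\max})^2/(NT))$. The dependence on $\tau_{\max}$ is sharper for a single agent [3], and discarding stale directions replaces it with the average delay [4]. In all these bounds the delay multiplies the iteration complexity.

A TD direction compares a prediction with a bootstrap target, and `AsyncMATD` evaluates both at the stale parameter. A stale prediction already forces a step size $O(1/\tau_{\max})$ in the scalar recursion $x_{k+1}=x_k-\alpha x_{k-\tau_{\max}}$ [5]. The role of the stale target is less clear, and there are reasons to expect it to be harmless. Tabular algorithms converge with arbitrarily outdated targets [6], and parallel deep RL systems use outdated targets on purpose [7]. Moreover, the on-policy projected Bellman operator is a contraction [8]. We therefore ask:

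*If only the bootstrap targets suffer the delays of [2], is on-policy TD stable with a step size that does not depend on those delays?*

The closest analyses concern a single target network refreshed with a fixed period [9]–[13]. They do not cover this delay model. For linear iterations whose coordinates are updated separately, Chazan and Miranker [14] showed that Euclidean contraction does not guarantee asynchronous convergence. In our setting, however, every target is a complete past iterate and all coordinates are updated together.

**Contributions.** We show that the answer is governed by the path length $\ell$ of a gradient flow, a quantity studied in optimization by Gupta, Balakrishnan and Ramdas [15]. When $\gamma\ell<1$, Theorem 1 gives a linear speedup with an iteration complexity that is additive in $\tau_{\max}$. Our main contribution, Theorem 2, shows that this condition is sharp for every set of feature eigenvalues. Corollary 1 then gives the critical discount factor as a function of the condition number, and as a function of the number of features.

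## II. System Model and Problem Formulation

**Policy Evaluation with Linear Function Approximation.** A fixed policy induces a finite Markov chain with transition matrix $P$ and reward function $R$. The discount factor is $\gamma\in(0,1)$. The value of state $s$ is approximated by $\langle\phi(s),\theta\rangle$, where the vectors $\phi(s)$ span $\mathbb R^m$ and $\|\phi(s)\|\le1$. We call $(P,R,\phi,\gamma)$ an *instance*. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm.

The $N$ agents follow independent trajectories from arbitrary fixed initial states. At iteration $k$, agent $i$ observes $o_{i,k}=(s_{i,k},R(s_{i,k}),s_{i,k+1})$.

**Multi-agent TD Learning with Stale Targets.** For $o=(s,r,s')$, we separate the two roles of the parameter by writing
$$
g(\theta,\theta',o)=\big(r+\gamma\langle\phi(s'),\theta'\rangle-\langle\phi(s),\theta\rangle\big)\phi(s).
$$
Let $\tau_{i,k}$ be the delay of agent $i$ at iteration $k$, and let $t_{i,k}=(k-\tau_{i,k})_+$. `AsyncMATD` averages the directions $g(\theta_{t_{i,k}},\theta_{t_{i,k}},o_{i,t_{i,k}})$. We keep the delay only in the target. Starting from a fixed $\theta_0$, the update is
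$$
\theta_{k+1}=\theta_k+\alpha v_k,\qquad v_k=\frac1N\sum_{i=1}^N g(\theta_k,\theta_{t_{i,k}},o_{i,k}). \tag{1}
$$
We call this rule `StaleMATD`. It includes agents that refresh their own target networks at unrelated times.

**Assumption 1.** The delays are deterministic, and $0\le\tau_{i,k}\le\tau_{\max}$ for all $i$ and $k$.

Random delays independent of the observations are covered by conditioning. As in [2], $t_{i,k}$ need not increase with $k$.

**Objective and Challenges.** We want to know when a small step size makes (1) stable for all delay sequences at once. A small-gain argument gives a sufficient condition, and the difficulty is to prove its necessity. Converse small-gain theorems such as [16] allow an arbitrary perturbation of a given norm. A delay is much more restricted, since it can only replay vectors that the algorithm has already produced.

## III. Main Result

**Assumption 2.** The chain $P$ is irreducible and aperiodic.

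Let $\pi$ be its stationary distribution. For $s\sim\pi$ and $s'\sim P(s,\cdot)$, define
$$
\Sigma=\mathbb E[\phi(s)\phi(s)^\top],\qquad \Gamma=\mathbb E[\phi(s)\phi(s')^\top].
$$
Let $\omega\in(0,1]$ be the smallest eigenvalue of $\Sigma$, and set $\Lambda=1+\ln(1/\omega)$. The TD fixed point is $\theta^*=(\Sigma-\gamma\Gamma)^{-1}\mathbb E[R(s)\phi(s)]$. We write
$$
\delta_k=\|\Sigma^{1/2}(\theta_k-\theta^*)\|,\qquad \sigma=\max_o\|g(\theta^*,\theta^*,o)\|.
$$
Thus $\delta_k$ is the $L^2(\pi)$ distance between the value estimates at $\theta_k$ and $\theta^*$.

**Definition 1.** The mixing time $\tau$ is the least positive integer such that $\|P^k(s,\cdot)-\pi\|_1\le\alpha/\sqrt N$ for all $s$ and all $k\ge\tau$.

Assumption 2 gives $\tau=O(\log(N/\alpha))$.

**Definition 2.** The *path length* of a positive definite matrix $\Sigma$ is
$$
\ell(\Sigma)=\max_{\|y\|=1}\int_0^\infty\|\Sigma e^{-t\Sigma}y\|\,dt .
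$$
We write $\ell^*(\kappa)$ for its supremum over matrices of any dimension with condition number at most $\kappa$.

The integral is the length of the curve $t\mapsto e^{-t\Sigma}y$. Hence $\ell(\Sigma)\ge1$, with equality for multiples of the identity. The path length depends only on the set of eigenvalues, and it does not change when $\Sigma$ is scaled.

**Definition 3.** An instance is *delay-unstable* if, for every $\theta_0$ outside a proper affine subspace, there is a constant $c$ with the following property. For every $N$ and all sufficiently small $\alpha$, some eventually periodic delay sequence with $\tau_{\max}\le c/\alpha$ makes (1) satisfy
$$
\limsup_{T\to\infty}T^{-1}\ln\mathbb E[\delta_T^2]>0 .
$$

**Theorem 1.** *Suppose that $\Delta\triangleq1-\gamma\ell(\Sigma)>0$. There are universal constants $C_0,C_1,C_2$ such that, if $\alpha\tau\le\omega\Delta^2/(C_0\Lambda)$, then for every delay sequence and every $T\ge0$,*
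$$
\mathbb E[\delta_T^2]\le\frac{C_1(\delta_0+\sigma)^2}{\Delta^2}\exp\!\left(-\frac{\Delta\,T}{\tau_{\max}+\frac{2\ln(4/\Delta)}{\alpha\omega}}\right)+\frac{C_2\Lambda\sigma^2}{\Delta^2}\,\frac{\alpha\tau}{N}. \tag{2}
$$

**Theorem 2.** *Fix $\gamma\in(0,1)$.*

*(a) Let $\Sigma_0$ be positive definite with $\gamma\ell(\Sigma_0)>1$. There is a delay-unstable instance whose feature covariance has the same eigenvalues as $\Sigma_0$, up to a common factor and up to multiplicities.*

*(b) Suppose that a Hadamard matrix of order $m$ exists and $\gamma\sqrt m>1$. There is a delay-unstable instance with $m$ features. If $m$ is a power of two, its chain can be taken reversible, with $4m$ states.*

*In both parts the rewards are arbitrary.*

Define the *critical discount factor* of a class of chains and features as the infimum of the $\gamma$ for which some member is delay-unstable.

**Corollary 1.** *(a) For condition number at most $\kappa$, where $\kappa>1$, the critical discount factor equals $1/\ell^*(\kappa)$. Moreover, $\ell^*(\kappa)\le(1+\kappa)/(2\sqrt\kappa)$, and*
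$$
\ell^*(\kappa)-1\sim\tfrac18(\ln\kappa)^2\quad(\kappa\to1),\qquad \ell^*(\kappa)\sim\tfrac12\sqrt{\ln\kappa}\quad(\kappa\to\infty).
$$
*(b) For $m\ge2$ features, the critical discount factor equals $1/\sqrt m$ if a Hadamard matrix of order $m$ exists. For general $m$, it is $(1+o(1))/\sqrt m$.*

The order $\min\{\sqrt m,\sqrt{\log\kappa}\}$ of the worst-case path length is due to [15]. We compute the constants because they determine the threshold.

**Discussion.**

*Effect of the delays.* Below the threshold, $\tau_{\max}$ appears neither in the step size nor in the noise ball. Above it, in the worst case, no small step size is safe for all delays. A restriction $\alpha=O(1/\tau_{\max})$, as imposed in [2], is then needed even with fresh predictions and fresh samples.

*Linear convergence speedup.* Choose $\alpha\tau$ to be a small multiple of $\Delta^2\Lambda^{-1}\min\{\omega,N\epsilon/\sigma^2\}$. Then (2) gives $\mathbb E[\delta_T^2]\le\epsilon$ after
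$$
T=\tilde O\left(\frac{\tau_{\max}}{\Delta}+\frac{\tau}{\omega^2\Delta^3}+\frac{\tau\sigma^2}{\omega\Delta^3N\epsilon}\right)
$$
iterations. The term in $1/(N\epsilon)$ is free of the delays, unlike in the bounds for fully delayed directions [2], [4]. We have not optimized the powers of $\Delta$.

*How well conditioned the features must be.* The contraction condition of [11] reads $\gamma\|\Gamma\|<\omega$ here. It follows from a bound on $\kappa$ alone only up to $\kappa=1/\gamma$. The true critical condition number satisfies $\ln\kappa\sim\sqrt{8(1-\gamma)}$ as $\gamma\to1$, and $\ln\kappa\sim4/\gamma^2$ as $\gamma\to0$.

For example, at $\gamma=0.99$ every instance with $\kappa\le1.32$ is stable under all bounded delays. On the other hand,
$$
\ell(\mathrm{diag}(1,2))\ge\int_0^1\sqrt{(1+4x^2)/2}\,dx>1.045,
$$
so $\kappa=2$ already permits divergence at $\gamma=0.96$.

*Scope.* These are worst-case thresholds. Particular instances, such as tabular ones [6], can be stable beyond them.

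## IV. Proof of the Main Result

For a random vector $X$, write $|X|_2=(\mathbb E\|X\|^2)^{1/2}$. Define
$$
u_k=\Sigma^{1/2}(\theta_k-\theta^*),\qquad \bar u_k=\frac1N\sum_{i=1}^Nu_{t_{i,k}},
$$
$$
M=\Sigma^{-1/2}\Gamma\Sigma^{-1/2},\qquad K(t)=\Sigma e^{-t\Sigma},\qquad Q=e^{-\alpha\Sigma}.
$$
Stationarity and the Cauchy–Schwarz inequality give $x^\top\Gamma y\le\|\Sigma^{1/2}x\|\|\Sigma^{1/2}y\|$, so $\|M\|\le1$. Also, $\omega I\preceq\Sigma\preceq I$.

The stationary mean of $g$ is $\bar g(\theta,\theta')=\gamma\Gamma(\theta'-\theta^*)-\Sigma(\theta-\theta^*)$. Both $g$ and $\bar g$ are 1-Lipschitz in each parameter. Both have norm at most $\sigma+\|\theta-\theta^*\|+\|\theta'-\theta^*\|$.

With $\xi_k=v_k-N^{-1}\sum_i\bar g(\theta_k,\theta_{t_{i,k}})$, rule (1) becomes
$$
u_{k+1}=u_k-\alpha\Sigma(u_k-\gamma M\bar u_k)+\alpha\Sigma^{1/2}\xi_k .
$$
Since $0\preceq\alpha\Sigma-(I-Q)\preceq\alpha^2\Sigma^2/2$, we can rewrite this as
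$$
u_{k+1}=Qu_k+\gamma(I-Q)M\bar u_k+\alpha\Sigma^{1/2}w_k,\qquad \|w_k-\xi_k\|\le\tfrac\alpha2\big(\|u_k\|+\|\bar u_k\|\big).
$$
Unrolling gives, for $0\le a<k$,
$$
u_k=Q^{k-a}u_a+\gamma\int_0^{\alpha(k-a)}K(t)M\,\bar u_{k-1-\lfloor t/\alpha\rfloor}\,dt+\zeta_{a,k}, \tag{3}
$$
where $\zeta_{a,k}=\alpha\sum_{j=a}^{k-1}Q^{k-1-j}\Sigma^{1/2}w_j$.

**Outline of the proof.** The middle term of (3) has gain at most $\gamma\ell(\Sigma)$, and the last term is small whatever the delays are. Together these facts give Theorem 1.

For Theorem 2, we show that delays can attach arbitrary signs to the products $K(t_1)M\cdots K(t_n)M$. Next, we show that $M$ can be made arbitrarily close to any orthogonal matrix. Finally, we choose orthogonal matrices for which the signed products grow.

### A. Convergence below the threshold

*Bounding the effect of the targets.*

**Lemma 1.** *Let $x(t)$ be a piecewise constant family of random vectors with $|x(t)|_2\le U$. Then $\left|\int_0^\infty K(t)x(t)\,dt\right|_2\le\ell(\Sigma)U$.*

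*Proof.* Let $|X|_2=1$. In an orthonormal eigenbasis of $\Sigma$, set $y_j=(\mathbb EX_j^2)^{1/2}$. Then $\|y\|=1$ and $|K(t)X|_2=\|K(t)y\|$. Hence
$$
\mathbb E\Big\langle X,\int K(t)x(t)\,dt\Big\rangle\le U\int\|K(t)y\|\,dt\le\ell(\Sigma)U .
$$
Take the supremum over $X$. ∎

*Bounding the noise.* We condition $\tau$ steps in the past, as in [2], [17]. A target older than that is already measurable, which is why $\tau_{\max}$ does not appear.

**Lemma 2.** *Let $\alpha\tau\le\omega$. Suppose that $|u_j|_2\le U$ and $|u_{t_{i,j}}|_2\le U$ for all $i$ and all $(a-\tau)_+\le j<k$. Then*
$$
|\zeta_{a,k}|_2\le60\sqrt{\frac{\alpha\tau\Lambda}{\omega}}\,U+60\,\sigma\sqrt{\frac{\alpha\tau\Lambda}{N}}+4\alpha\tau\sigma\,\mathbf 1\{a<2\tau\}.
$$
*The same holds if some targets are replaced by deterministic vectors obeying the same bound.*

*Proof.* Set $V=U/\sqrt\omega$, which bounds the corresponding parameter errors in $L^2$. Set $\nu_l=\|\Sigma^{1/2}Q^l\|$. For $\lambda\in[\omega,1]$ we have $\lambda e^{-2\lambda t}\le\min\{1,1/t\}e^{-\omega t}$. Comparing sums with integrals gives
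$$
\alpha\sum_{l\ge0}\nu_l\le\alpha+\sqrt{2\pi/\omega}\le\frac4{\sqrt\omega},\qquad \alpha\sum_{l\ge0}\nu_l^2\le3+\ln\frac1\omega\le3\Lambda. \tag{4}
$$
Each term of $\zeta_{a,k}$ has $|w_j|_2\le2\sigma+5V$. The indices $j<2\tau$ occur only if $a<2\tau$, and they contribute at most $4\alpha\tau\sigma+10\alpha\tau V$.

Now let $j\ge2\tau$. Let $\mathcal F_j$ be generated by all agents' states up to time $j$, so that $\theta_j$ is $\mathcal F_j$-measurable. Define
$$
G_{i,j}=g\big(\theta_{j-\tau},\theta_{\min\{t_{i,j},\,j-\tau\}},o_{i,j}\big),\qquad Y_{i,j}=G_{i,j}-\mathbb E[G_{i,j}\mid\mathcal F_{j-\tau}].
$$
A deterministic target is left unchanged in $G_{i,j}$.

For $j-\tau\le l<j$, the vectors $g(\theta^*,\theta^*,o_{i,l})$ are independent across agents and bounded by $\sigma$. Since $l\ge\tau$, their means have norm at most $\alpha\sigma/\sqrt N$. Therefore $|v_l|_2\le2V+2\sigma/\sqrt N$.

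Each parameter in $G_{i,j}$ differs from the one it replaces by at most $\alpha\sum_{l=j-\tau}^{j-1}\|v_l\|$. The replacement thus changes $g-\bar g$ by at most $8\alpha\tau(V+\sigma/\sqrt N)$ in $L^2$. By Definition 1, the conditional mean of $G_{i,j}$ differs from $\bar g$ at the same parameters by at most $\alpha(\sigma+2V)/\sqrt N$ in $L^2$. Adding $|w_j-\xi_j|_2\le\alpha V$, we get
$$
\Big|w_j-\frac1N\sum_iY_{i,j}\Big|_2\le11\alpha\tau\Big(V+\frac\sigma{\sqrt N}\Big).
$$
By (4), these differences contribute at most $44\alpha\tau\omega^{-1/2}(V+\sigma/\sqrt N)$.

It remains to sum the $Y_{i,j}$, each of which satisfies $|Y_{i,j}|_2\le\sigma+2V$. Let $j\le j'$ and condition on $\mathcal F_{j'-\tau}$, so that $Y_{i',j'}$ has mean zero. If $j'-j>\tau$, then $Y_{i,j}$ is measurable. If $i\ne i'$, the two vectors are conditionally independent. In both cases $\mathbb E[Y_{i,j}Y_{i',j'}^\top]=0$. The squared $L^2$ norm of their weighted sum is therefore at most
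$$
\frac{2\tau+1}{N}(\sigma+2V)^2\alpha^2\sum_l\nu_l^2\le9(\sigma+2V)^2\frac{\alpha\tau\Lambda}{N}.
$$
Add the three contributions and use $\alpha\tau\le\omega\le1$. ∎

*Concluding the proof of Theorem 1.* Take $C_0=240^2$, so that the coefficient of $U$ in Lemma 2 is at most $\Delta/4$. Define
$$
L=\Big\lceil\frac{\ln(4/\Delta)}{\alpha\omega}\Big\rceil,\qquad H=L+2\tau+\tau_{\max},\qquad \beta=60\sigma\sqrt{\alpha\tau\Lambda/N}.
$$
Then $\|Q^L\|\le\Delta/4$. Apply (3) with $a=(k-L)_+$, together with Lemmas 1 and 2. For all $k\ge1$,
$$
|u_k|_2\le(1-\Delta/2)\max_{0\le j<k}|u_j|_2+\delta_0+\sigma+\beta .
$$
By induction, $|u_k|_2\le2(\delta_0+\sigma+\beta)/\Delta$. For $k\ge H$, the same argument gives a recursion of the type used in [18]:
$$
|u_k|_2\le(1-\Delta/2)\max_{k-H\le j<k}|u_j|_2+\beta .
$$
A second induction yields
$$
|u_k|_2\le\frac{2(\delta_0+\sigma)}\Delta(1-\Delta/2)^{\lfloor k/H\rfloor}+\frac{2\beta}\Delta .
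$$
The step-size condition gives $1+2\tau\le1/(\alpha\omega)$, so $H\le\tau_{\max}+2\ln(4/\Delta)/(\alpha\omega)$. Squaring proves (2). ∎

### B. Divergence above the threshold

For $\mathbf t\in[0,\infty)^n$, define
$$
\Pi(\mathbf t)=K(t_1)M\,K(t_2)M\cdots K(t_n)M .
$$

*Constructing the delays.* The next lemma stores two iterates and uses them to select signs, an idea that goes back to [14]. Integrals of such matrix products are continuous analogues of the sums that define the 1-radius [19].

**Lemma 3.** *Suppose that, for some $n\ge1$ and some measurable $\chi:[0,\infty)^n\to\{\pm1\}$, the matrix*
$$
W=\gamma^n\int\chi(\mathbf t)\Pi(\mathbf t)\,d\mathbf t
$$
*has spectral radius greater than one. Then the instance is delay-unstable.*

*Proof.* The measure $\|\Pi(\mathbf t)\|d\mathbf t$ is finite, and the spectral radius is continuous. Approximating $\{\chi=1\}$ by a finite union of boxes, we may assume that $\chi$ is constant on the cells of a finite grid.

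*Step 1: a noiseless schedule.* A *phase* with duration $h$ and target $x$ moves the state according to
$$
z\mapsto e^{-h\Sigma}z+\gamma(I-e^{-h\Sigma})Mx. \tag{5}
$$
A *program* receives a stored pair $X=(x^+,x^-)$ and a starting state $z$. It runs finitely many phases. Each target is $x^+$, $x^-$, or the state at the end of an earlier phase. The output is the final state, except that an empty program outputs $x^+$ or $x^-$. In all cases the output is linear in $(X,z)$.

Call a linear map $F:\mathbb R^{2m}\to\mathbb R^m$ *attainable* if, for every $\eta>0$, some program has output within $\eta(\|X\|+\|z\|)$ of $FX$ for all $X$ and $z$. The maps $X\mapsto x^\pm$ are attainable.

We claim that if $F_1,\dots,F_q$ are attainable and $0=h_0<\dots<h_q=\infty$, then so is
$$
\gamma\sum_{j=1}^q\Big(\int_{h_{j-1}}^{h_j}K(t)\,dt\Big)MF_j. \tag{6}
$$
To see this, run programs for $F_1,\dots,F_q$ in succession. The starting state of each is a linear function of $(X,z)$ that is fixed by the earlier programs. Choosing the accuracies one at a time, we can make each output $y_j$ as close to $F_jX$ as we wish.

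Then run $q$ more phases with targets $y_q,y_{q-1},\dots,y_1$. Give the first a duration $h$, and give the phase with target $y_j$ the duration $h_j-h_{j-1}$ for $j<q$. As $h\to\infty$, the final state tends to $\gamma\sum_j(\int_{h_{j-1}}^{h_j}K)My_j$. This proves the claim.

Apply (6) $n$ times, starting with the variable $t_n$. It follows that both maps
$$
F^\pm X=\gamma^n\int\Pi(\mathbf t)\,x^{\pm\chi(\mathbf t)}\,d\mathbf t
$$
are attainable. Set $BX=(F^+X,F^-X)$. Starting from $z=x^-$, run a program for $F^+$ and then one for $F^-$, and call this a *round*. For any $\eta>0$, we can choose the round so that the new pair is within $\eta\|X\|$ of $BX$. The final state is the new $x^-$, so the round can be repeated.

*Step 2: initialization.* Take $x^+=u_0$. Obtain $x^-$ from $u_0$ by one phase with duration $1$ and target $u_0$. Call this pair $\bar X_0$. It satisfies
$$
x^+-x^-=(I-e^{-\Sigma})(I-\gamma M)u_0,
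$$
and the matrix on the right is invertible. Moreover, $F^+X-F^-X=W(x^+-x^-)$ for every pair $X$. Hence, for $u_0$ outside a proper subspace, $\|B^p\bar X_0\|$ grows exponentially in $p$. Fix such a $u_0$.

Split $\mathbb R^{2m}$ into the spectral subspaces of $B$ for eigenvalues of modulus greater than one and at most one. Adapted Euclidean norms on these subspaces give matrices $J_1,J_2$ and numbers $1<r_2<r<r_1$ such that
$$
\|J_1BX\|\ge r_1\|J_1X\|,\qquad \|J_2BX\|\le r_2\|J_2X\|,
$$
and $\|J_1X\|+\|J_2X\|$ is a norm. We have $J_1\bar X_0\ne0$. After rescaling $J_2$, we may assume that $\|J_1\bar X_0\|>\|J_2\bar X_0\|$. None of these choices depends on $\eta$.

*Step 3: the stochastic iterates.* Implement a phase of duration $h$ by $\lceil h/\alpha\rceil$ iterations of (1), during which all agents use the designated past iterate as target. Every target comes from the current round, the previous round or, in the first round, the initialization. The delays are thus eventually periodic and at most $c/\alpha$, where $c$ depends only on the round. Let $X_p$ be the random stored pair after $p$ rounds.

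Condition on the history at the start of a round, and restart the clock. The round lasts $O(1/\alpha)$ iterations, and $\|v_k\|$ is at most $\sigma$ plus twice the largest parameter error in use. By Grönwall's inequality, all errors in the round are surely $O(\|X_p\|+\sigma)$.

By (3) and Lemma 2, each phase then agrees with (5) up to a conditional $L^2$ error $O(\sqrt{\alpha\tau})(\|X_p\|+\sigma)$. This includes the rounding of the duration, and it is uniform in the agents' states. There are finitely many phases, and $\alpha\tau\to0$ as $\alpha\to0$. So, for all small $\alpha$ and all $p$,
$$
|X_{p+1}-BX_p|_2\le2\eta\,(|X_p|_2+\sigma).
$$
In the same way, $|X_0-\bar X_0|_2\to0$ as $\alpha\to0$.

Set $D_p=|J_1X_p|_2-|J_2X_p|_2$. For a constant $c'$ depending only on $J_1$ and $J_2$,
$$
D_{p+1}\ge(r_1-c'\eta)|J_1X_p|_2-(r_2+c'\eta)|J_2X_p|_2-c'\eta\sigma .
$$
For small $\eta$ this gives $D_{p+1}\ge rD_p-c'\eta\sigma$, and hence
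$$
D_p\ge r^p\Big(D_0-\frac{c'\eta\sigma}{r-1}\Big).
$$
The bracket is positive if we choose first $\eta$ and then $\alpha$ small enough. Since $X_p$ consists of two iterates with indices $O(p)$, the lemma follows. ∎

*Constructing the Markov chain.*

**Lemma 4.** *Let $\Sigma_0$ be positive definite and let $O$ be orthogonal, both of size $m$. There are instances satisfying Assumption 2 in which $\Sigma$ is proportional to $\Sigma_0$ and $M=\rho O$, with $\rho<1$ arbitrarily close to one. If $O$ is symmetric, the chain can be taken reversible, with $4m$ states.*

*Proof.* The states are $s=(\varsigma,j,p)\in\{\pm1\}\times\{1,\dots,m\}\times\{0,\dots,q-1\}$. With $e_j$ the standard basis vectors, set
$$
x(s)=\varsigma(O^\top)^pe_j,\qquad \phi(s)=\|\Sigma_0\|^{-1/2}\Sigma_0^{1/2}x(s).
$$
With probability $\epsilon$, the chain jumps to a uniformly random state. Otherwise it increases $p$ by one if $p<q-1$, and it moves to a uniformly random state with $p=0$ if $p=q-1$.

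The transition matrix is positive and doubly stochastic, so $\pi$ is uniform. After either kind of random jump, $x(s')$ has mean zero. Therefore
$$
\mathbb E[x(s)x(s)^\top]=I/m,\qquad \mathbb E[x(s)x(s')^\top]=\rho O/m,
$$
with $\rho=(1-\epsilon)(1-1/q)$. This gives the required $\Sigma$ and $M$.

If $O$ is symmetric, then $O^2=I$. Take $q=2$, and replace the random return to level $0$ by the move $(\varsigma,j,1)\to(\varsigma,j,0)$. The transition matrix is now symmetric, and the same identities hold with $\rho=1-\epsilon$. ∎

*Concluding the proof of Theorem 2.* Scaling $\Sigma$ only rescales the argument of $\chi$. Replacing $O$ by $\rho O$ multiplies $W$ by $\rho^n$. By Lemma 4, it thus suffices to verify the hypothesis of Lemma 3 with $M$ orthogonal and $\Sigma$ of any scale.

(a) Let $\lambda_1,\dots,\lambda_b$ be the distinct eigenvalues of $\Sigma_0$. For some probability vector $(p_j)$,
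$$
\ell(\Sigma_0)=\int_0^\infty\Big(\sum_jp_j\lambda_j^2e^{-2\lambda_jt}\Big)^{1/2}dt .
$$
Let $\Sigma_d$ be a $d\times d$ diagonal matrix in which $\lambda_j$ has multiplicity $d_j\ge1$, where $d_j/d\to p_j$. Set $K_d(t)=\Sigma_de^{-t\Sigma_d}$, and let $y$ be uniform on the unit sphere of $\mathbb R^d$.

The squared norm of the projection of $y$ on the $j$-th eigenspace tends to $p_j$ in probability. By dominated convergence,
$$
\ell_d\triangleq\int_0^\infty\mathbb E\|K_d(t)y\|\,dt\longrightarrow\ell(\Sigma_0).
$$
In other words, the multiplicities make a typical direction nearly extremal. Fix $d$ with $\gamma\ell_d>1$.

Let $O_1,O_2,\dots$ be independent Haar-distributed orthogonal $d\times d$ matrices, and set
$$
\Pi_1(\mathbf t)=K_d(t_1)O_1\cdots K_d(t_n)O_n .
$$
For fixed $x$ we have $\mathbb E\|K_d(t)O_jx\|=\|x\|\,\mathbb E\|K_d(t)y\|$. Applying this factor by factor to a unit vector gives $\int\mathbb E\|\Pi_1(\mathbf t)\|\,d\mathbf t\ge\ell_d^n$.

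The map $A\mapsto\mathbb E|\operatorname{tr}(AO_{n+1})|$ is a norm on $d\times d$ matrices, because the orthogonal matrices span that space. It is therefore at least $c_d\|A\|$, where $c_d>0$ does not depend on $n$. Since $\Pi_1(\mathbf t)$ and $\Pi_1(\mathbf t)O_{n+1}$ have the same law,
$$
\mathbb E\Big[\gamma^n\int|\operatorname{tr}\Pi_1(\mathbf t)|\,d\mathbf t\Big]\ge c_d(\gamma\ell_d)^n .
$$
For large $n$ the right side exceeds $d$. Fix such an $n$, and fix a realization of $O_1,\dots,O_n$ for which the bracket exceeds $d$.

Let $\Sigma$ be block diagonal with $n$ copies of $\Sigma_d$. Let $M$ have the block $O_j$ in position $(j,j+1)$, with indices modulo $n$, and zeros elsewhere. Then $M$ is orthogonal, and $\Pi(\mathbf t)$ is block diagonal with first block $\Pi_1(\mathbf t)$.

Let $\chi$ be the sign of $\operatorname{tr}\Pi_1$, with $\chi=1$ at zeros. The first $d\times d$ block of $W$ then has trace greater than $d$. It therefore has an eigenvalue of modulus greater than one.

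(b) Let $M$ be a Hadamard matrix divided by $\sqrt m$. If $m$ is a power of two, use Sylvester's matrix, which is symmetric. Fix $n$ with $(\gamma\sqrt m)^n>m$, and let $\Sigma=\mathrm{diag}(\epsilon,\epsilon^2,\dots,\epsilon^m)$. Writing $f_j(t)=\epsilon^je^{-\epsilon^jt}$, we have
$$
\operatorname{tr}\Pi(\mathbf t)=\sum_{j_1,\dots,j_n}M_{j_1j_2}M_{j_2j_3}\cdots M_{j_nj_1}\,f_{j_1}(t_1)\cdots f_{j_n}(t_n).
$$
Each of the $m^n$ coefficients has modulus $m^{-n/2}$. The density $f_j$ puts mass $e^{-\sqrt\epsilon}-e^{-1/\sqrt\epsilon}$ on $[\epsilon^{1/2-j},\epsilon^{-1/2-j})$, and these intervals are disjoint. As $\epsilon\to0$, the product densities thus concentrate on disjoint boxes, and
$$
\gamma^n\int|\operatorname{tr}\Pi(\mathbf t)|\,d\mathbf t\longrightarrow(\gamma\sqrt m)^n>m .
$$
For small $\epsilon$, taking $\chi$ to be the sign of $\operatorname{tr}\Pi$ gives $\operatorname{tr}W>m$. Hence $W$ has spectral radius greater than one. ∎

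### C. Evaluating the thresholds

*Proof of Corollary 1.* (a) Theorems 1 and 2(a) identify the critical value as $1/\ell^*(\kappa)$. It remains to estimate $\ell^*$.

For the upper bounds, scale the eigenvalues into $[1,\kappa]$. For any positive weight $\psi$, Cauchy–Schwarz gives
$$
\ell^*(\kappa)^2\le\int_0^\infty\frac{dt}{\psi(t)}\;\cdot\max_{1\le\lambda\le\kappa}\int_0^\infty\psi(t)\lambda^2e^{-2\lambda t}\,dt .
$$
With $\psi(t)=e^{ct}$ and $c=2\kappa/(1+\kappa)$, the right side is
$$
\max_{1\le\lambda\le\kappa}\frac1{1-(1-c/\lambda)^2}=\frac{(1+\kappa)^2}{4\kappa}.
$$
With $\psi(t)=(t+a)(1+bt)$, where $b=1/\ln\kappa$ and $a=b/\kappa$, it is at most
$$
\frac{\ln(1/(ab))}{1-ab}\Big(\frac{a\kappa}2+\frac{1+ab}4+\frac b4\Big)=(1+o(1))\frac{\ln\kappa}4\qquad(\kappa\to\infty).
$$

For the lower bounds, take any probability measure $p$ on a positive interval whose endpoints have ratio $\kappa$. Set $f(t)^2=\int\lambda^2e^{-2\lambda t}p(d\lambda)$. Approximating $p$ by finitely supported measures shows that $\ell^*(\kappa)\ge\int f$.

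First take $p(d\lambda)=d\lambda/(\lambda\ln\kappa)$ on $[1,\kappa]$. Then $f(t)\le1/(2t\sqrt{\ln\kappa})$ and $\int tf(t)^2dt=1/4$. Therefore
$$
\int f\ge2\sqrt{\ln\kappa}\int tf(t)^2dt=\tfrac12\sqrt{\ln\kappa}.
$$

Next let $h=\frac12\ln\kappa$, and put equal masses at $e^{\pm h}$. Let $f_0$ and $f_1$ be the half-sum and half-difference of the exponential densities with these two rates. Then $f^2=f_0^2+f_1^2$, so $\int f-1=\int f_1^2/(f+f_0)$.

As $h\to0$, we have $f_1/h\to(1-t)e^{-t}$ and $f+f_0\to2e^{-t}$. Fatou's lemma gives $\int f-1\ge(1-o(1))h^2/2$. This matches the upper bound $(1+\kappa)/(2\sqrt\kappa)=\cosh h$.

(b) In an eigenbasis, $\|K(t)y\|\le\sum_j|y_j|\lambda_je^{-\lambda_jt}$. Hence $\ell(\Sigma)\le\sqrt m$, and Theorem 1 rules out instability for $\gamma<1/\sqrt m$. Theorem 2(b) gives the converse for Hadamard orders.

Kronecker products provide Hadamard matrices of all orders $2^a12^b$. Since $\ln12/\ln2$ is irrational, the largest such order not exceeding $m$ is $(1-o(1))m$. Padding $\Sigma$ and $M$ with identity blocks preserves the unstable block of $W$, which completes the proof. ∎

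## V. An Example

The smallest case of Theorem 2(b) illustrates the mechanism. Lemma 4 gives a reversible chain with eight states and
$$
\Sigma\propto\begin{pmatrix}1&0\\0&\epsilon\end{pmatrix},\qquad M=\frac\rho{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.
$$
Without delays, the mean TD update is gradient descent on a strongly convex quadratic.

Consider the noiseless phases (5) in the limit $\epsilon\to0$. A long phase with target $x$ sets the state to $\gamma Mx$. A phase that is long for the first coordinate but short for the second changes only the first coordinate. A long phase with target $x$, followed by a short one with target $x'$, therefore produces
$$
\frac{\gamma\rho}{\sqrt2}\,\big(x'_1+x'_2,\;x_1-x_2\big).
$$
Suppose that the four corners $(\pm1,\pm1)$ are available as past iterates. Choosing $x'=\varsigma_1(1,1)$ and $x=\varsigma_2(1,-1)$ produces $\gamma\rho\sqrt2\,(\varsigma_1,\varsigma_2)$. Eight phases thus regenerate all four corners, scaled by $\gamma\rho\sqrt2$.

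The two coordinates learn at different speeds, so they end up following different targets. This is how a delay applied to the whole vector reproduces the coordinate-wise asynchrony of [14]. By Corollary 1(b), the resulting threshold $1/\sqrt2$ is exact for two features.

## VI. Conclusion and Future Work

We determined when on-policy linear TD is guaranteed to tolerate arbitrarily stale bootstrap targets. The critical discount factor is the reciprocal of the path length of the feature covariance. Below it, $N$ agents achieve a linear speedup with a delay-independent step size. Above it, bounded delays can cause divergence at every small step size.

Our destabilizing schedules revisit older targets, as happens when actors holding different copies of the parameter take turns feeding a learner. Theorem 1 also covers schedules in which every $t_{i,k}$ is nondecreasing, but we do not know the exact threshold for that smaller class. The optimal dependence of (2) on the margin $\Delta$ is also open.
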